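# The Price of Measurement Noise in Weak-Form Drift Estimation: A Sharp Small-Noise Bound and a Square-Root Law for Hyperbolic Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-form instrumental variables recover the drift of a stochastic differential equation (SDE) from one noisy trajectory. Their existing theory requires the noise ratio $\rho^2=R\Delta/\sigma^2$ to vanish, where $R$ is the measurement variance, $\Delta$ the sampling step and $\sigma$ the process noise. We determine what is possible when it does not. We consider fully observed SDEs with polynomial or trigonometric drift terms and isotropic Gaussian noises of known size. We let $\Delta\to0$ with $R$ and $\rho$ fixed, on records of length $T\le\Delta^{-2}$, $T\to\infty$, that stay bounded and equidistribute. We prove a local minimax bound for all estimators, and construct weak-form estimators that come arbitrarily close to it. We then let $\rho\to\infty$ in the bound. On a stable limit cycle, a variance penalty of order $\rho^2$ is unavoidable in all but one direction. On a uniformly hyperbolic chaotic attractor whose closed-orbit periods determine the parameters to first order, the penalty is only of order $\rho$, with an explicit constant. An explicit system illustrates each case.

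## 1. Introduction

Weak-form methods estimate a differential equation by integrating it against test functions, so that noisy data never have to be differentiated [2, 3]. Ruzayqat, Bortz and Dukić [1] recently extended this approach to SDEs. Their estimator, WAIVES, removes the correlation between regressors and residuals by taking instruments from earlier time windows.

Measurement noise enters their analysis through one ratio. On a window of span $T_w$, its contribution to the variance of the response is about $R\Delta/(\sigma^2T_w^2)$ times that of the process noise. Their limit theorems assume that this ratio tends to zero. Longer windows are no remedy, because the instruments weaken once $T_w$ exceeds the memory of the system. The calculation thus suggests a variance penalty proportional to $\rho^2=R\Delta/\sigma^2$ when measurement noise dominates. It leaves open whether this penalty belongs to the estimator or to the problem.

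The efficiency results we know of do not settle the question. Work on ergodic diffusions observed with noise keeps $\sigma$ fixed as $\Delta\to0$, so that $\rho\to0$ [4, 5]. The closest work with both noises small is that of Kutoyants and Zhou [6], on linear systems over a fixed time interval. Javeed [7] gives a Cramér–Rao bound for the Floquet multipliers of a noisy cycle. For deterministic chaotic systems, consistency of maximum likelihood is proved in [8], and the effect of shadowing on parameter accuracy is studied numerically in [9].

In this work we find the exact efficiency bound at each fixed $\rho$, and show that the weak form approaches it if the instruments are allowed to be vector fields. For large $\rho$ the bound depends on the kind of attractor. With $p$ parameters, the eigenvalues of the optimal covariance fall into three groups, of the following sizes.

| Attractor | order $\sigma^2/T$ | order $\sigma\sqrt{R\Delta}/T$ | order $R\Delta/T$ |
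|---|---|---|---|
| Stable limit cycle | $1$ | $0$ | $p-1$ |
| Uniformly hyperbolic, chaotic | $1$ | $r$ | $p-1-r$ |

Here $r+1$ is the dimension spanned by the parameter gradients of the periods of the closed orbits. The quadratic penalty is therefore intrinsic to oscillators. Chaos can reduce it to its square root, making the variance the geometric mean of the two noise contributions.

Several ingredients are borrowed. The linearized propagation of measurement noise through a weak form is used in WENDy [3]. Our pair of variational problems is a stationary version of the duality in variational data assimilation [10]. Splitting a perturbation into a bounded displacement and a time shift is the basic idea of shadowing, as in [11]. The matrix $S$ of Section 5 is, up to normalization, the pressure form of thermodynamic formalism [12]. The estimator uses pre-averaging [13], corrected scores [14], and the generalized method of moments (GMM) with a growing instrument set [15, 16].

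## 2. The weak form at a fixed noise ratio

### 2.1. Model

The state $X_t\in\mathbb R^d$ and the observations satisfy

$$
dX_t=G(X_t)\theta\,dt+\sigma\,dW_t,\qquad Y_n=X_{n\Delta}+\eta_n,\qquad 0\le n\Delta\le T. \tag{1}
$$

The errors $\eta_n$ are i.i.d. $\mathcal N(0,RI)$, and $X_0$, $W$ and $(\eta_n)$ are independent. The law of $X_0$ is held fixed when $\theta$ varies. The columns of the $d\times p$ matrix $G$ are the drift terms. Their entries are finite sums of products of polynomials and of sines and cosines of linear forms.

Some coordinates may be angles in which $G$ is periodic. These are observed unwrapped. All functions of the state are then taken periodic in them, and compactness is understood modulo the period.

The constants $R$ and $\sigma$ are known. We let $\Delta\to0$ with

$$
R\ \text{ and }\ \rho=\sqrt{R\Delta}/\sigma\ \text{ fixed in }(0,\infty),\qquad T\to\infty,\qquad T\le\Delta^{-2}. \tag{2}
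$$

The last condition covers the range $T\Delta^2\to0$ of [1]. The process noise is small in (2), as it must be if the noise ratio is to stay positive at fixed $R$.

Fix the true $\theta$, put $f=G\theta$, and let $\Phi_t$ be the flow of $f$. We assume the following under $\theta$.

**(A1) Confinement.** There is a compact set $K$ that contains $\{X_t:t\le T\}$ with probability tending to one.

**(A2) Equidistribution.** There is a $\Phi$-invariant probability measure $\mu$ such that $T^{-1}\int_0^TF(X_t)\,dt\to\mu(F)$ in probability for every continuous $F$.

**(A3) Identification.** The columns of $G$ are linearly independent in $L^2(\mu)$.

Given (A1), condition (A2) holds if $X$ is stationary and its stationary law converges weakly to an ergodic $\mu$ (Appendix A.6). This is the usual notion of stochastic stability [17].

### 2.2. The information matrix

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. For matrix fields put $\langle U,V\rangle=\mu(U^\top V)$. A prime denotes a Jacobian. A dot denotes the derivative along the flow, which is the skew-adjoint generator of $v\mapsto v\circ\Phi_t$. On its domain $\mathcal D$, define the Lie derivative of vector fields and its adjoint,

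$$
\mathcal Lv=\dot v-f'v,\qquad \mathcal L^*a=-\dot a-f'^\top a .
$$

These operators arise as follows. If (1) is tested against a vector field $a(X_t)$, the process noise contributes $\sigma\int a\cdot dW$ to the residual. The measurement noise contributes, to first order, $\Delta\sum_n\mathcal L^*a\cdot\eta_n$. The total variance is about $T\sigma^2(\|a\|^2+\rho^2\|\mathcal L^*a\|^2)$. Optimizing over $a$ leads to the matrix

$$
J_\rho=\big\langle G,\,(I+\rho^2\mathcal L\mathcal L^*)^{-1}G\big\rangle. \tag{3}
$$

**Proposition 1.** *Under (A1)–(A3), $J_\rho$ is positive definite, and for every $u\in\mathbb R^p$,*

$$
\begin{aligned}
u^\top J_\rho u&=\max_{a\in\mathcal D}\big\{2\langle a,Gu\rangle-\|a\|^2-\rho^2\|\mathcal L^*a\|^2\big\}\\
&=\min_{v\in\mathcal D}\big\{\|Gu-\mathcal Lv\|^2+\rho^{-2}\|v\|^2\big\}.
\end{aligned} \tag{4}
$$

*Smooth compactly supported fields are dense in $\mathcal D$ for the graph norm. The quantity $\rho^2u^\top J_\rho u$ is nondecreasing in $\rho$. It is bounded if and only if $Gu=\mathcal Lv$ for some $v\in\mathcal D$.*

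The information therefore never decays faster than $\rho^{-2}$. It decays that fast exactly when the change of drift can be imitated by an infinitesimal, square-integrable change of coordinates. All proofs are in Appendix A.

## 3. A lower bound for all estimators

Put $\epsilon=\sigma/\sqrt T$ and $\theta_u=\theta+\epsilon u$.

**Theorem 1.** *Assume (2) and (A1)–(A3). Let $\Psi\ge0$ be a bounded, continuous, even loss function with convex sublevel sets. Every sequence of estimators $\hat\theta$ based on $(Y_n)$ satisfies*

$$
\sup_{U\subset\mathbb R^p\text{ finite}}\ \liminf_{\Delta\to0}\ \max_{u\in U}\ \mathbb E_{\theta_u}\Psi\Big(\frac{\hat\theta-\theta_u}{\epsilon}\Big)\ \ge\ \mathbb E\,\Psi\big(\mathcal N(0,J_\rho^{-1})\big).
$$

The proof uses the minimum in (4). We displace the hidden path by about $\epsilon v(X_t)$ and subtract the same amount from the measurement errors, which leaves the observations unchanged. The displacement absorbs the part $\mathcal Lv$ of the change in drift. The remainder is charged to the process noise.

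## 4. Instrumental variables that approach the bound

The maximum in (4) suggests the estimator. Let $k=\lceil\Delta^{-1/8}\rceil$ and $h=kΔ$, and average the data in blocks,

$$
\bar Y_m=\frac1k\sum_{i=0}^{k-1}Y_{mk+i},\qquad 0\le m\le M,
$$

where $M$ indexes the last complete block. Let $\widetilde G=\exp(-\frac R{2k}\nabla^2)G$. The exponential acts on the finite-dimensional space spanned by the entries of $G$ and their derivatives. It gives $\mathbb E\,\widetilde G(x+\bar\eta)=G(x)$ for $\bar\eta\sim\mathcal N(0,RI/k)$. The response and regressors are

$$
b_m=\bar Y_{m+1}-\bar Y_m,\qquad A_m=\tfrac h2\big(\widetilde G(\bar Y_m)+\widetilde G(\bar Y_{m+1})\big).
$$

They discretize the weak form of (1) for a hat-shaped test function supported in $[mh,(m+2)h]$.

**Definition 1.** Let $\mathbf a$ be a matrix whose columns are finitely many smooth, compactly supported vector fields. With $L=\lceil\Delta^{1/32}/h\rceil$, the instruments are

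$$
Z_m=\min\{1,(m-L)h,(M-m)h\}\cdot\frac1L\sum_{j=1}^L\mathbf a(\bar Y_{m-j}),\qquad L\le m\le M.
$$

As in [1], each instrument is built on a window that precedes its target. Here the windows slide, and the instruments mix the component equations. Put

$$
Q=\langle\mathbf a,G\rangle,\qquad \Omega=\langle\mathbf a,\mathbf a\rangle+\rho^2\langle\mathcal L^*\mathbf a,\mathcal L^*\mathbf a\rangle .
$$

The estimator takes three steps.

1. Form $\hat Q=T^{-1}\sum Z_m^\top A_m$ and $\hat y=T^{-1}\sum Z_m^\top b_m$, summing over $L\le m<M$.
2. Solve $\hat Q\tilde\theta=\hat y$ by least squares. Compute $\hat\Omega$ from the formula for $\Omega$, replacing $\theta$ by $\tilde\theta$ and $\mu$ by the empirical law of the $\bar Y_m$.
3. Return $\hat\theta=(\hat Q^\top\hat\Omega^{-1}\hat Q)^{-1}\hat Q^\top\hat\Omega^{-1}\hat y$.

**Theorem 2.** *Assume (2) and (A1)–(A3). Suppose that the columns of $\mathbf a$ are linearly independent in $L^2(\mu)$ and that $Q$ has rank $p$. Then for every $u$, under $\theta_u$,*

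$$
\frac{\hat\theta-\theta_u}{\epsilon}\ \xrightarrow{d}\ \mathcal N(0,J_{\mathbf a}^{-1}),\qquad J_{\mathbf a}=Q^\top\Omega^{-1}Q .
$$

*If $\mathbf a$ is a basis in $L^2(\mu)$ of the polynomial fields of degree at most $n$ (trigonometric in the angles), cut off outside a neighbourhood of $K$, then $J_{\mathbf a}\to J_\rho$ as $n\to\infty$.*

Theorems 1 and 2 identify $\sigma^2J_\rho^{-1}/T$ as the optimal asymptotic covariance.

## 5. Suppression of observation noise by chaos

Let $\Lambda$ be a *hyperbolic attractor* of $f$. By this we mean a compact, transitive, attracting set without equilibria, carrying a continuous invariant splitting

$$
\mathbb R^d=E^s\oplus\mathbb Rf\oplus E^u,
$$

where $E^s$ is uniformly contracted and $E^u$ is uniformly expanded. A linearly stable limit cycle is the case $E^u=0$. Let $\mu$ be the Sinai–Ruelle–Bowen (SRB) measure of $\Lambda$.

Let $\alpha(x)$ be the vector orthogonal to $E^s\oplus E^u$ with $\alpha\cdot f=1$. On a limit cycle this is the phase response curve. Define

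$$
\gamma=G^\top\alpha,\qquad\bar\gamma=\mu(\gamma),\qquad S=\lim_{t\to\infty}\frac1t\operatorname{Cov}_\mu\Big(\int_0^t\gamma\circ\Phi_s\,ds\Big).
$$

Let $r+1$ be the dimension of the span of the vectors $\oint_O\gamma\,dt$, where $O$ ranges over the closed orbits in $\Lambda$. Each of these vectors is minus the gradient in $\theta$ of the period of $O$. Since $\theta\cdot\gamma=1$, we have $r\ge0$, and $r=0$ for a limit cycle.

**Theorem 3.** *Let $\mu$ be the SRB measure of a hyperbolic attractor, and assume (A3). The following hold as $\rho\to\infty$.*

*(a) $J_\rho\to\bar\gamma\bar\gamma^\top/\|\alpha\|^2$.*

*(b) If $\bar\gamma\cdot u=0$, then*

$$
\rho\;u^\top J_\rho u\ \longrightarrow\ \frac{\|f\|}{2\|\alpha\|}\;u^\top Su .
$$

*(c) $J_\rho^{-1}$ has one bounded eigenvalue, $r$ eigenvalues of exact order $\rho$, and $p-1-r$ of exact order $\rho^2$.*

*(d) If $r=p-1\ge1$ and the columns of $B$ form a basis of $\bar\gamma^\perp$, then*

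$$
\rho^{-1}J_\rho^{-1}\ \longrightarrow\ \frac{2\|\alpha\|}{\|f\|}\,B\,(B^\top SB)^{-1}B^\top .
$$

Multiplying by $\sigma^2/T$ gives the table in the introduction.

The mechanism is that $\mathcal L^*\alpha=0$. A test field $w\alpha$ therefore picks up measurement noise only through $\dot w$. The proof takes $w$ to be an average of $u\cdot\gamma$ along the orbit over a time

$$
H=\rho/(\|\alpha\|\,\|f\|),
$$

which is eventually far longer than the memory of the system. On a limit cycle such an average is of order $1/H$. Under chaos it is of order $H^{-1/2}$ when $u^\top Su>0$, and this slower decay supplies the extra information.

*Remark 1.* The gain requires the instruments to change with $\rho$. Fix $\mathbf a$, and let $\bar\gamma\cdot u=0$. The functional $a\mapsto\langle a,Gu\rangle$ vanishes on $\ker\mathcal L^*=\mathbb R\alpha$. It is therefore bounded by $C\|\mathcal L^*a\|$ on the finite-dimensional span of $\mathbf a$. Restricting the maximum in (4) to that span gives $u^\top J_{\mathbf a}u\le C^2\rho^{-2}$.

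*Remark 2.* On a chaotic hyperbolic attractor, $f$ can be completed to a library with $r=p-1$ for any $p$. Indeed, there are infinitely many closed orbits, and by polynomial approximation the integrals of $\alpha\cdot g$ over any $p$ of them can be prescribed. In contrast, a library of all polynomial fields up to some degree contains $\mathcal Lv$ for every affine $v$. Those directions keep the quadratic penalty.

## 6. Two example systems

Both examples have the form $f=b-\nabla P$, with $\operatorname{div}b=0$ and $b\cdot\nabla P=0$. We start them from the stationary density, which is proportional to $e^{-2P/\sigma^2}$. In both, $p=2$ and $\theta=(1,0)$.

### 6.1. Stuart–Landau oscillator

On $\mathbb R^2$, take $b=x^\perp=(-x_2,x_1)$, $P=(|x|^2-1)^2/4$ and $G=(f,\,x)$. The second parameter changes the radius of the cycle.

### 6.2. Three coupled rotors

Let $y$ consist of three angles, and let $z\in\mathbb R^3$. Put $F(y)=\cos y_1+\cos y_2+\cos y_3$ and $\nu=\nabla F$. Define

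$$
\begin{aligned}
b&=\big(|\nu|^2z-(z\cdot\nu)\nu,\ \ (z\cdot\nu)F''z-(z^\top F''z)\nu\big),\\
P&=F^2+(z\cdot\nu)^2+(|z|^2-1)^2,
\end{aligned}
$$

and take $G=(f,\,f\cos y_1)$. On $\{P=0\}$ the motion is a time change of the geodesic flow of the surface $\{F=0\}$. That flow is a limiting case of the triple linkage of Hunt and MacKay [18]. Other dissipative versions are studied by Kuznetsov [19]. Ours is chosen to make the stationary law explicit.

**Proposition 2.** *Both systems satisfy (A1)–(A3) throughout the regime (2), with $\mu$ the SRB measure of the hyperbolic attractor $\{P=0\}$. For the oscillator, the optimal asymptotic variance for $\theta_2$ is*

$$
\frac{\sigma^2+4R\Delta}{T}.
$$

*For the rotors, $S_{22}>0$, and the optimal asymptotic variance for $\theta_2$ is*

$$
\Big(\frac{2\|\alpha\|}{\|f\|\,S_{22}}+o(1)\Big)\frac{\sigma\sqrt{R\Delta}}{T}\qquad\text{as }\rho\to\infty .
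$$

## 7. Discussion

The vanishing noise ratio assumed in [1] is not needed for nearly efficient weak-form estimation. In the regime (2), a likelihood method has no first-order advantage over linear estimators with sufficiently rich instruments. How far the quadratic noise penalty can be reduced is then a property of the dynamics. On a hyperbolic attractor it is decided by the periods of the closed orbits.

The results have limitations. The limits are ordered, with $\Delta\to0$ first, then the number of instruments, and then $\rho\to\infty$. We prove no uniformity in $\rho$. The nearly optimal fields depend on the orbit over a time $H$, so under chaos they may be highly oscillatory and require large instrument sets. We have not studied finite-sample performance. Finally, Theorems 1 and 2 apply to any system satisfying (A1)–(A3), but Theorem 3 uses uniform hyperbolicity. We leave open whether its square-root law holds for the Lorenz-63 attractor.

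## References

1. H. Ruzayqat, D. M. Bortz, V. Dukić. WAIVES: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs. arXiv:2611.23951, 2026.
2. D. A. Messenger, D. M. Bortz. Weak SINDy: Galerkin-based data-driven model selection. *Multiscale Model. Simul.* 19, 2021.
3. D. M. Bortz, D. A. Messenger, V. Dukić. Direct estimation of parameters in ODE models using WENDy. *Bull. Math. Biol.* 85, 2023.
4. B. Favetto. Parameter estimation by contrast minimization for noisy observations of a diffusion process. *Statistics* 48, 2014.
5. S. H. Nakakita, M. Uchida. Inference for ergodic diffusions plus noise. arXiv:1805.11414.
6. Y. A. Kutoyants, L. Zhou. On parameter estimation of the hidden Gaussian process in perturbed SDE. arXiv:1904.09750.
7. A. Javeed. An uncertainty principle for estimates of Floquet multipliers. arXiv:1711.10992.
8. K. McGoff, S. Mukherjee, A. Nobel, N. Pillai. Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.* 43, 2015.
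9. F. Spoto, A. Milani. Shadowing lemma and chaotic orbit determination. arXiv:1506.03221.
10. P. Courtier. Dual formulation of four-dimensional variational assimilation. *Q. J. R. Meteorol. Soc.* 123, 1997.
11. Q. Wang, R. Hu, P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *J. Comput. Phys.* 267, 2014.
12. C. T. McMullen. Thermodynamics, dimension and the Weil–Petersson metric. *Invent. Math.* 173, 2008.
13. J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119, 2009.
14. L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.
15. L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1982.
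16. G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 1987.
17. Y. Kifer. *Random Perturbations of Dynamical Systems*. Birkhäuser, 1988.
18. T. J. Hunt, R. S. MacKay. Anosov parameter values for the triple linkage and a physical system with a uniformly chaotic attractor. *Nonlinearity* 16, 2003.
19. S. P. Kuznetsov. Hyperbolic chaos in self-oscillating systems based on mechanical triple linkage. *Regul. Chaotic Dyn.* 20, 2015.
20. K.-J. Engel, R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.
21. A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
22. T. Fisher, B. Hasselblatt. *Hyperbolic Flows*. EMS, 2019.
23. D. Kelly, I. Melbourne. Smooth approximation of stochastic differential equations. *Ann. Probab.* 44, 2016.
24. I. Melbourne, A. Török. Convergence of moments for Axiom A and non-uniformly hyperbolic flows. *Ergodic Theory Dynam. Systems* 32, 2012.
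25. W. Parry, M. Pollicott. Zeta functions and the periodic orbit structure of hyperbolic dynamics. *Astérisque* 187–188, 1990.
26. P. Eberlein. When is a geodesic flow of Anosov type? I. *J. Differential Geom.* 8, 1973.

## Appendix A. Proofs

### A.1. The variational formulas

*Proof of Proposition 1.* Smooth fields are dense in $L^2(\mu)$, lie in $\mathcal D$, and are preserved by composition with the flow on the compact set $\operatorname{supp}\mu$. They are therefore a core for the generator [20, Prop. II.1.7]. Since $f'$ is bounded on $\operatorname{supp}\mu$, the operators $\mathcal L$ and $\mathcal L^*$ are closed on $\mathcal D$, mutually adjoint, and have the same core. Hence $\mathcal L\mathcal L^*$ is nonnegative and self-adjoint. The resolvent in (3) is positive and injective, so (A3) gives $J_\rho\succ0$.

Put $g=Gu$. For $a,v\in\mathcal D$,

$$
\begin{aligned}
2\langle a,g\rangle&=2\langle a,g-\mathcal Lv\rangle+2\langle\mathcal L^*a,v\rangle\\
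&\le\|a\|^2+\|g-\mathcal Lv\|^2+\rho^2\|\mathcal L^*a\|^2+\rho^{-2}\|v\|^2 .
\end{aligned}
$$

Equality holds for $a_\rho=(I+\rho^2\mathcal L\mathcal L^*)^{-1}g$ and $v_\rho=\rho^2\mathcal L^*a_\rho$. At this pair both expressions in (4) equal $\langle a_\rho,g\rangle$, which proves (4).

Consequently $\rho^2u^\top J_\rho u=\min_v\{\rho^2\|g-\mathcal Lv\|^2+\|v\|^2\}$. This is nondecreasing in $\rho$, and it is bounded if $g=\mathcal Lv$. Conversely, if it is bounded, then $v_\rho$ is bounded and $\mathcal Lv_\rho\to g$. The graph of $\mathcal L$ is weakly closed, so any weak limit point $v$ satisfies $\mathcal Lv=g$. ∎

### A.2. Localization

Let $K'$ be the closed unit neighbourhood of $K$. Multiply $G$ by a smooth compactly supported function equal to one near $K'$. Under $\theta$, the original and localized paths agree with probability tending to one.

In the localized model, Girsanov's theorem and (A2) show that the log-likelihood ratio of $(X,\eta)$ under $\theta_u$ against $\theta$ is

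$$
T^{-1/2}\int_0^TG(X_t)u\cdot dW_t-\tfrac12\|Gu\|^2+o_p(1). \tag{5}
$$

The martingale central limit theorem and Le Cam's first lemma give contiguity. So the localized path also stays in $K$ with probability tending to one under $\theta_u$. For each $u$, the original and localized data laws thus differ by $o(1)$ in total variation. It suffices to prove Theorems 1 and 2 in the localized model, where $G$ and its derivatives are bounded.

Write $O_2$ and $o_2$ for bounds in $L^2(\mathbb P)$ that are uniform in time. Since $\sigma^2=O(\Delta)$, the $L^4$ norm of $X_t-X_s$ is $O(|t-s|+\Delta)$. For smooth compactly supported $F$ and $\Delta\le s\le\min(t,1)$, Itô's formula gives

$$
\frac{F(X_t)-F(X_{t-s})}{s}=(F'f)(X_t)+O_2\big(s+\sqrt{\Delta/s}\big). \tag{6}
$$

The increment bound also extends (A2) to averages of bounded Lipschitz functions over grids of vanishing mesh.

### A.3. The lower bound

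*Proof of Theorem 1.* Fix a smooth compactly supported $d\times p$ matrix field $V$. Work under $\theta$, put $X_s=X_0$ for $s<0$, and define

$$
\xi_t=\epsilon\min(t,1)\,\frac1h\int_{t-h}^tV(X_s)u\,ds,
$$

$$
\sigma c_t=G(X_t+\xi_t)\theta_u-f(X_t)-\frac{d\xi_t}{dt}.
$$

These processes are adapted, and they are bounded for each $\Delta$. The path $X^u=X+\xi$ starts at $X_0$ and satisfies

$$
dX^u_t=G(X^u_t)\theta_u\,dt+\sigma(dW_t-c_t\,dt),\qquad Y_n=X^u_{n\Delta}+(\eta_n-\xi_{n\Delta}).
$$

Define a measure $\mathbb Q_u$ by

$$
\log\frac{d\mathbb Q_u}{d\mathbb P}=\int_0^Tc\cdot dW-\frac12\int_0^T|c|^2dt+\frac1R\sum_n\Big(\xi_{n\Delta}\cdot\eta_n-\frac12|\xi_{n\Delta}|^2\Big).
$$

The exponential of the last term has conditional mean one given $(X_0,W)$. By Girsanov's theorem, $\mathbb Q_u$ is a probability measure under which $X_0$ keeps its law and $W-\int c\,dt$ is a Brownian motion independent of $X_0$. Given $(X_0,W)$, the variables $\eta_n-\xi_{n\Delta}$ are i.i.d. $\mathcal N(0,RI)$ under $\mathbb Q_u$. The law of $(Y_n)$ under $\mathbb Q_u$ is therefore exactly its law under $\theta_u$.

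For $t\ge1$, Taylor's formula and (6) with $s=h$ give

$$
\xi_t/\epsilon=V(X_t)u+o_2(1),\qquad \sqrt T\,c_t=(G-\mathcal LV)(X_t)u+o_2(1).
$$

For $t\le1$ both left sides are $O_2(1)$. Also $\epsilon^2/R=\rho^{-2}\Delta/T$. By the Itô isometry, the independence of the errors, and (A2),

$$
\log\frac{d\mathbb Q_u}{d\mathbb P}=u\cdot\zeta-\tfrac12u^\top J(V)u+o_p(1),
$$

where

$$
\zeta=\frac1{\sqrt T}\int_0^T(G-\mathcal LV)(X_t)^\top dW_t+\frac\epsilon R\sum_nV(X_{n\Delta})^\top\eta_n,
$$

$$
J(V)=\langle G-\mathcal LV,G-\mathcal LV\rangle+\rho^{-2}\langle V,V\rangle\succeq J_\rho .
$$

The first term of $\zeta$ obeys the martingale central limit theorem. Given $(X_0,W)$, the second is Gaussian, with a covariance that converges in probability. Hence $\zeta\xrightarrow{d}\mathcal N(0,J(V))$.

The family $(\mathbb Q_u)$ is thus locally asymptotically normal with information $J(V)$, and $\hat\theta$ is a statistic in this experiment. The Hájek–Le Cam minimax theorem [21, Thm. 3.11.5] gives the claimed inequality with $J(V)$ in place of $J_\rho$. Finally, the minimizer $v_\rho$ in (4) is linear in $u$. Approximating its $p$ columns by smooth fields in the graph norm makes $J(V)\to J_\rho$. ∎

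### A.4. Asymptotic normality

*Proof of Theorem 2.* We work first under $\theta$. Put $t_m=mh$ and write $\bar Y_m=\bar X_m+\bar\eta_m$. With probability tending to one, every $\bar X_m$ lies in $K'$. For $\bar X_m\in K'$, define $\Xi_m$ by

$$
\widetilde G(\bar Y_m)\theta=f(\bar X_m)+f'(\bar X_m)\bar\eta_m+\Xi_m,
$$

and put $\Xi_m=0$ otherwise. Given $X$, the $\Xi_m$ are independent and centred, and Taylor's formula gives $\Xi_m=O_2(1/k)$.

Let $\phi_m$ be the average over $0\le i<k$ of the indicators of $(t_m+i\Delta,\,t_{m+1}+i\Delta]$. Then $\bar X_{m+1}-\bar X_m=\int\phi_m\,dX$ and $\int\phi_m\,dt=h$. Away from the ends of the record, $\sum_m\phi_m=1$. On the event above,

$$
\begin{aligned}
b_m-A_m\theta={}&\sigma\!\int\!\phi_m\,dW+q_m-\tfrac h2(\Xi_m+\Xi_{m+1})\\
&+\bar\eta_{m+1}-\bar\eta_m-\tfrac h2\big(f'(\bar X_m)\bar\eta_m+f'(\bar X_{m+1})\bar\eta_{m+1}\big),
\end{aligned}
$$

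where $q_m=\int\phi_mf(X_t)\,dt-\frac h2(f(\bar X_m)+f(\bar X_{m+1}))$. We multiply by $Z_m^\top$ and sum, treating each term at the scale $\sigma\sqrt T\asymp\sqrt{\Delta T}$. Note that $Z_m$ is bounded and uses only observations before time $t_m$.

*Quadrature error.* For $t\in[t_m,t_{m+2}]$ and $x=X_{t_m}$,

$$
f(X_t)=f(x)+f'(x)\big[(t-t_m)f(x)+\sigma(W_t-W_{t_m})\big]+O_2(h^2).
$$

The same expansion holds for $f(\bar X_m)$ and $f(\bar X_{m+1})$, with the bracket averaged over the block. The density $\phi_m/h$ has mean $t_m+h-\Delta/2$, which is also the mean of the $2k$ sampling times. The constant terms and the terms linear in $t$ therefore cancel in $q_m$.

This leaves $q_m=q_m^0+O_2(h^3)$ with $q_m^0=O_2(\sigma h^{3/2})$. The variable $q_m^0$ is centred given the past at $t_m$ and is known at time $t_{m+2}$. Treating even and odd $m$ as two martingales gives

$$
\sum Z_m^\top q_m=O_2(\sigma\sqrt T\,h+Th^2)=o_2(\sigma\sqrt T),
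$$

because $\sqrt T\,h^2/\sigma=O(\Delta^{1/4})$.

*Debiasing remainder.* Given $X$, both $\sum Z_m^\top\Xi_m$ and $\sum Z_m^\top\Xi_{m+1}$ are sums of martingale differences. Their contribution is

$$
O_2\big(hk^{-1}\sqrt{T/h}\big)=O_2\big(\sqrt{\Delta T/k}\big)=o_2(\sigma\sqrt T).
$$

*Process noise.* The integrand $\sum_m\phi_m(t)Z_m$ is adapted and bounded. It equals $\mathbf a(X_t)+o_2(1)$ outside a set of times of bounded length. By the Itô isometry, the contribution is $\sigma\int_0^T\mathbf a(X_t)^\top dW_t+o_2(\sigma\sqrt T)$.

*Measurement noise.* Since $Z_L=Z_M=0$, summation by parts turns the remaining terms into $h\sum_{m=L+1}^MC_m^\top\bar\eta_m$, with

$$
C_m=-\frac{Z_m-Z_{m-1}}h-f'(\bar X_m)^\top\frac{Z_m+Z_{m-1}}2 .
$$

Put $\ell=Lh\sim\Delta^{1/32}$. Where the taper in Definition 1 equals one, (6) gives

$$
\begin{aligned}
\frac{Z_m-Z_{m-1}}h&=\frac{\mathbf a(\bar Y_{m-1})-\mathbf a(\bar Y_{m-1-L})}{\ell}\\
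&=(\mathbf a'f)(X_{t_m})+O_2\Big(\ell+\sqrt{\Delta/\ell}+\frac{h+k^{-1/2}}\ell\Big).
\end{aligned}
$$

There $C_m=\mathcal L^*\mathbf a(X_{t_m})+o_2(1)$. For the other $O(1/h)$ indices, $C_m=O_2(1)$. Each $C_m$ is a function of $X$ and of the errors in earlier blocks, and $h^2R/k=\sigma^2\rho^2h$. By orthogonality, the contribution is

$$
h\sum_m\mathcal L^*\mathbf a(X_{t_m})^\top\bar\eta_m+o_2(\sigma\sqrt T).
$$

*Conclusion.* Collecting the four terms,

$$
\frac{\hat y-\hat Q\theta}{\epsilon}=\frac1{\sqrt T}\int_0^T\mathbf a(X_t)^\top dW_t+\frac h{\sigma\sqrt T}\sum_m\mathcal L^*\mathbf a(X_{t_m})^\top\bar\eta_m+o_p(1).
$$

As in Appendix A.3, this converges to $\mathcal N(0,\Omega)$. The convergence is joint with (5), and the limiting cross-covariance is $Qu$.

By (A2), $\hat Q\to Q$ in probability. Hence $\tilde\theta\to\theta$ and $\hat\Omega\to\Omega\succ0$. Le Cam's third lemma gives $(\hat y-\hat Q\theta_u)/\epsilon\xrightarrow{d}\mathcal N(0,\Omega)$ under $\theta_u$. The limit law of $\hat\theta$ follows by Slutsky's theorem.

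Finally, $u^\top J_{\mathbf a}u$ is the maximum in (4) restricted to the span of $\mathbf a$. Polynomial fields approximate smooth fields in $C^1$ on $K$, so they are dense in $\mathcal D$ for the graph norm. This proves $J_{\mathbf a}\to J_\rho$. ∎

### A.5. The square-root law

We use three known facts about a hyperbolic attractor and its SRB measure. They are elementary for a limit cycle.

- **(F1)** The measure is ergodic. The splitting, and hence $\alpha$, is Hölder continuous [22].
- **(F2)** If $\psi$ is Hölder with mean zero, then $t^{-1}\|\int_0^t\psi\circ\Phi_s\,ds\|^2$ converges as $t\to\infty$ [23, Thm. 1.1]. Moreover $\|\int_0^t\psi\circ\Phi_s\,ds\|_{L^4}\le C\sqrt t$ [24].
- **(F3)** For Hölder $\psi$, three conditions are equivalent: its mean and its limiting variance are both zero; its integral over every closed orbit is zero; it equals $\dot s$ for a continuous $s$. This is Livšic's theorem together with the variance criterion [22, 25].

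*Step 1: inversion away from the neutral direction.* Invariance of the splitting gives $\mathcal Lf=0$ and $\mathcal L^*\alpha=0$. For scalar $w$, therefore,

$$
\mathcal L(wf)=\dot wf,\qquad\mathcal L^*(w\alpha)=-\dot w\alpha .
$$

Suppose that $g\in L^2(\mu)$ satisfies $\alpha\cdot g=0$ pointwise, and split it as $g=g^s+g^u$. Then

$$
v=\int_0^\infty(\Phi_t'g^s)\circ\Phi_{-t}\,dt-\int_0^\infty(\Phi_{-t}'g^u)\circ\Phi_t\,dt
$$

solves $\mathcal Lv=g$. The exponential bounds give $\|v\|\le C\|g\|$, and they give uniqueness among fields orthogonal to $\alpha$.

The inverse transpose of $\Phi_t'$ is likewise hyperbolic on $f^\perp$. So $\mathcal L^*$ is boundedly invertible on the fields pointwise orthogonal to $f$.

*Step 2: proof of (a).* If $\mathcal L^*a=0$, then $f\cdot a$ is invariant under the flow and hence constant. The field $a-(f\cdot a)\alpha$ lies in $\ker\mathcal L^*$ and is orthogonal to $f$, so it vanishes by Step 1. Thus $\ker\mathcal L^*=\mathbb R\alpha$. By the spectral theorem, the resolvent in (3) decreases strongly to the orthogonal projection onto this line. This proves (a).

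*Step 3: a scalar problem.* Let $\bar\gamma\cdot u=0$. Put $g=Gu$ and $\psi=\alpha\cdot g$, which is Hölder with mean zero. Write $\kappa_1=\|\alpha\|^2$ and $\kappa_2=\|f\|^2$, so that $\rho^2=\kappa_1\kappa_2H^2$. Define

$$
w=\frac1{2H}\int_{\mathbb R}e^{-|t|/H}\,\psi\circ\Phi_t\,dt,\qquad s=-H^2\dot w .
$$

Then $w-H^2\ddot w=\psi$, that is, $\psi-\dot s=w$. Consequently

$$
I_H:=\langle w,\psi\rangle=\|w\|^2+H^2\|\dot w\|^2 .
$$

Let $\Gamma(t)=\|\int_0^t\psi\circ\Phi_{t'}\,dt'\|^2$. Its second derivative is $2\langle\psi,\psi\circ\Phi_t\rangle$. Two integrations by parts and (F2) give

$$
I_H=\frac1{2H^3}\int_0^\infty e^{-t/H}\,\Gamma(t)\,dt=\frac{u^\top Su+o(1)}{2H}. \tag{7}
$$

The function $\dot w$ is given by the kernel $\operatorname{sign}(t)e^{-|t|/H}/(2H^2)$. One integration by parts and the $L^4$ bound in (F2) give the first two of the estimates

$$
\|w\|_{L^4}=O(H^{-1/2}),\qquad\|\dot w\|_{L^4}=O(H^{-3/2}),\qquad\|\ddot w\|=O(H^{-2}). \tag{8}
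$$

The third follows from $H^2\ddot w=w-\psi$.

*Step 4: averaging the weights.* Let $F_1=|\alpha|^2/\kappa_1-1$ and $F_2=|f|^2/\kappa_2-1$. Both are bounded with mean zero. With $\tau=H^{1/4}$, put

$$
\bar F_i=\frac1\tau\int_0^\tau F_i\circ\Phi_t\,dt,\qquad\chi_i=-\int_0^\tau\Big(1-\frac t\tau\Big)F_i\circ\Phi_t\,dt .
$$

Then $\dot\chi_i=F_i-\bar F_i$ and $\|\chi_i\|_\infty=O(H^{1/4})$. By the ergodic theorem, $\|\bar F_i\|_{L^4}\to0$.

Skew-adjointness gives $\mu(F_iy^2)=\mu(\bar F_iy^2)-2\mu(\chi_iy\dot y)$ for $y=w$ and $y=\dot w$. Together with (8), this yields

$$
\|w\alpha\|^2=\kappa_1\|w\|^2+o(H^{-1}),\qquad\|\dot wf\|^2=\kappa_2\|\dot w\|^2+o(H^{-3}). \tag{9}
$$

In the next two steps, remainders of functions are measured in $L^2(\mu)$. Both $|\alpha|$ and $|f|$ are bounded above and away from zero on $\Lambda$.

*Step 5: the upper bound in (b).* Put $s_1=s-w\chi_1$. By (8),

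$$
\psi-\dot s_1=w(1+F_1-\bar F_1)+\dot w\chi_1=w|\alpha|^2/\kappa_1+o(H^{-1/2}).
$$

Define

$$
e=(\psi-\dot s_1)\,\alpha/|\alpha|^2=w\alpha/\kappa_1+o(H^{-1/2}).
$$

The field $g-e-\dot s_1f$ is pointwise orthogonal to $\alpha$ and has bounded norm. By Step 1 it equals $\mathcal Lv_1$ with $\|v_1\|=O(1)$. Then $v=s_1f+v_1$ satisfies

$$
g-\mathcal Lv=e,\qquad v=-H^2\dot wf+O(1).
$$

Using this $v$ in the minimum in (4), and applying (9),

$$
u^\top J_\rho u\le\frac{\|w\|^2+H^2\|\dot w\|^2}{\kappa_1}+o(H^{-1})=\frac{I_H}{\kappa_1}+o(H^{-1}).
$$

*Step 6: the lower bound in (b).* Put $w_1=w+\dot w\chi_2$. By (8),

$$
w_1=w+o(H^{-1}),\qquad\dot w_1=\dot w|f|^2/\kappa_2+o(H^{-3/2}).
$$

The field $\dot w_1(\alpha-f/|f|^2)$ is pointwise orthogonal to $f$. By Step 1 it equals $\mathcal L^*a_1$ with $\|a_1\|=O(H^{-3/2})$. Then $a=(w_1\alpha+a_1)/\kappa_1$ satisfies

$$
a=\frac{w\alpha}{\kappa_1}+o(H^{-1}),\qquad\mathcal L^*a=-\frac{\dot wf}{\kappa_1\kappa_2}+o(H^{-3/2}).
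$$

Hence $\langle a,g\rangle=I_H/\kappa_1+o(H^{-1})$. By (9), also $\|a\|^2+\rho^2\|\mathcal L^*a\|^2=I_H/\kappa_1+o(H^{-1})$. The maximum in (4) gives

$$
u^\top J_\rho u\ge I_H/\kappa_1+o(H^{-1}).
$$

Combining the two bounds with (7) and $H=\rho/\sqrt{\kappa_1\kappa_2}$ proves (b).

*Step 7: proofs of (c) and (d).* Let $N_0$ be the orthogonal complement of the vectors $\oint_O\gamma\,dt$. It has dimension $p-1-r$. By (F3),

$$
N_0=\{u\in\bar\gamma^\perp:u^\top Su=0\}.
$$

For $u\in N_0$ we have $\alpha\cdot Gu=\dot s$ with $s$ continuous. Step 1, applied to $Gu-\dot sf$, shows that $Gu$ is in the range of $\mathcal L$. By Proposition 1, the form $J_\rho$ is $O(\rho^{-2})$ on $N_0$.

Let the $r$ columns of $B$ span a complement of $N_0$ in $\bar\gamma^\perp$, so that $B^\top SB\succ0$. Denote the limit in (a) by $J_\infty$. We have $J_\rho-J_\infty\succeq0$ and $J_\infty B=0$. The Cauchy–Schwarz inequality for $J_\rho-J_\infty$, with (a) and (b), gives $\theta^\top J_\rho B=o(\rho^{-1/2})$. Since $\theta\cdot\bar\gamma=1$,

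$$
(\theta,\sqrt\rho\,B)^\top J_\rho\,(\theta,\sqrt\rho\,B)\ \longrightarrow\ \operatorname{diag}\Big(\|\alpha\|^{-2},\ \frac{\|f\|}{2\|\alpha\|}B^\top SB\Big). \tag{10}
$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $J_\rho$. Part (a) gives $\lambda_1\asymp1$. The min–max principle gives the following bounds, whenever the indices are at most $p$:

- $\lambda_2\le C/\rho$, by (b);
- $\lambda_{r+1}\ge c/\rho$, by (10);
- $\lambda_{r+2}\le C/\rho^2$, by the bound on $N_0$;
- $\lambda_p\ge c/\rho^2$, since $J_\rho\succeq\rho^{-2}J_1$ for $\rho\ge1$.

This proves (c). If $r=p-1$, the matrix $(\theta,\sqrt\rho\,B)$ is invertible, and inverting (10) proves (d). ∎

### A.6. The examples

*Equidistribution.* Suppose that (A1) holds, that $X$ is stationary, and that its law converges to an ergodic $\mu$. We may take the function $F$ in (A2) to be bounded with $\mu(F)=0$. Cutting $[0,T]$ into intervals of fixed length $\tau$ gives

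$$
\mathbb E\Big|\frac1T\int_0^TF(X_t)\,dt\Big|\le\mathbb E\Big|\frac1\tau\int_0^\tau F(X_t)\,dt\Big|+O(\tau/T).
$$

By Gronwall's inequality, the right side converges to the $L^1(\mu)$ norm of $\tau^{-1}\int_0^\tau F\circ\Phi_t\,dt$. This norm vanishes as $\tau\to\infty$, which proves (A2).

*Proof of Proposition 2.* For the rotors, put $c=(F,\ z\cdot\nu,\ |z|^2-1)$, so that $P=|c|^2$. Direct differentiation gives $c'b=0$. The first block of $b$ has $y$-divergence $\nu^\top F''z-(z\cdot\nu)\operatorname{tr}F''$, and the second block has the opposite $z$-divergence. Thus $\operatorname{div}b=0$ and $b\cdot\nabla P=0$. For the oscillator these identities are immediate. In both systems $e^{-2P/\sigma^2}$ is therefore a stationary density, up to normalization.

*Hyperbolicity.* The oscillator has a linearly stable cycle at $|x|=1$. For the rotors, $\nu$ does not vanish on the connected surface $\{F=0\}$, and $\Lambda=\{c=0\}$ is the unit tangent bundle of that surface. On $\Lambda$, $f$ is $|\nu|^2$ times the geodesic field. The Gaussian curvature is

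$$
-\frac{\sum_i\cos^2y_i}{2|\nu|^4},
$$

which is negative except at eight points. On a compact surface of nonpositive curvature, the geodesic flow is Anosov if every geodesic meets negative curvature [26]. That is the case here, and smooth time changes preserve the Anosov property [22].

The Jacobian $c'$ has rank three on $\Lambda$, and $\dot c=-2c'c'^\top c$ along the flow. So $\Lambda$ is attracting, and the linearized flow uniformly contracts the quotient $\mathbb R^6/T\Lambda$. Since the linearized flow is bounded in backward time on $\mathbb Rf\oplus E^u$, the stable bundle extends to a uniformly contracted invariant complement of $\mathbb Rf\oplus E^u$ in $\mathbb R^6$.

By Laplace's method, in both systems the stationary laws converge to an invariant measure $\mu$ with a smooth positive density on $\{P=0\}$. For a cycle, or for an Anosov flow on a connected manifold, such a measure is ergodic and is the SRB measure [22].

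*The assumptions.* Take $K=\{P\le3\}$. At each integer time, $P(X_t)>1$ has probability $O(e^{-c_0/\sigma^2})$ for some $c_0>0$. While $X$ is in $K$, the process $P(X_t)$ has drift at most $C\sigma^2$ and quadratic variation at most $C\sigma^2$ per unit time. By the exponential martingale inequality, it rises from $1$ to $3$ within a unit of time with probability $O(e^{-c_0/\sigma^2})$, after decreasing $c_0$ if necessary.

Since $T=O(\sigma^{-4})$, a union bound proves (A1). Condition (A2) follows from the argument above, and (A3) holds by inspection.

*The variances.* On the unit circle, $f=x^\perp$, $\mathcal L^*x^\perp=0$ and $\mathcal Lx=\mathcal L^*x=2x$. Hence $J_\rho^{-1}=\operatorname{diag}(1,\,1+4\rho^2)$, which gives the first formula.

For the rotors, $\gamma=(1,\cos y_1)$. The curves cut from $\{F=0\}$ by $y_1=0$ and $y_1=\pi$ are fixed by the isometry $y_1\mapsto-y_1$, so they are closed geodesics. On them $\oint\gamma\,dt$ is a positive multiple of $(1,1)$ and of $(1,-1)$, respectively. Thus $r=1$, and $S_{22}>0$ by (F3). The other entries of $S$ vanish because $\gamma_1$ is constant. Theorem 3(d), with $B=(-\bar\gamma_2,1)^\top$, gives the second formula. ∎
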